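# On Learning Overlapping Perceptrons on the Uniform Distribution: Read-k DNF and Binary-Weight Unions with Limited Sign Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unions of perceptrons with weights in $\{0,\pm1\}$ and arbitrary thresholds, in which each input may feed up to $k$ perceptrons. The learner sees only uniformly distributed examples from $\{0,1\}^n$, and knows neither the architecture nor the number of perceptrons. For every fixed $k$ we give fully polynomial PAC algorithms for two classes.

The first consists of the unions in which no perceptron can be forced to fire by its *mixed* inputs alone, an input being mixed if it has outgoing weights of both signs. This class contains all unions with consistent signs, and is learned to error $\epsilon$ in time $(n/\epsilon)^{O(k)}$. The second is the class of read-$k$ DNF formulas, with no restriction on negations.

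Both algorithms use low-order statistics to build an explicit set that approximately encloses the points where a given input is pivotal. The learner can query this set at will, and reads hidden weight vectors exactly from its Fourier spectrum. Unions of general binary perceptrons with unrestricted sign conflicts remain open.

**Key Words:** Overlapping Receptive Fields, Halfspace Unions, Binary Weights, Read-k DNF, PAC Learning, Statistical Learning Algorithms, Uniform Distribution.

## 1 Introduction

Few classes of multilayer threshold networks are known to be learnable in polynomial time from random examples, even under the uniform distribution. Golea, Marchand and Hancock (1996) found several by requiring binary weights and *nonoverlapping* receptive fields. Their basic class is the $\mu$-perceptron union, an OR of perceptrons that share no inputs. They raised the question of whether it is the absence of overlap that makes learning easier.

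Their method depends on that absence. When the hidden units are independent, the influence of an input factors into a term for its own perceptron and a term for the rest of the network. Ratios of influences then reveal the architecture. Shared inputs destroy this factorization, and the contributions of different perceptrons can cancel.

For DNF formulas, the corresponding relaxation is the read-$k$ condition. Hancock and Mansour (1991) learned *monotone* read-$k$ DNF in polynomial time on product distributions. Hancock (1991, 1993) treated read-twice DNF and read-$k$ decision trees. For read-$k$ DNF with negations and $k\ge3$, the best bound we know from uniform examples is the quasi-polynomial one that holds for all DNF (Verbeurgt, 1990). Jackson's (1997) polynomial algorithm needs membership queries.

For unions of $s$ perceptrons, the Fourier approach of Klivans, O'Donnell and Servedio (2004), as sharpened by Kane (2014), takes time $n^{O(\log s/\epsilon^2)}$. This bound is superpolynomial if either $s$ or $1/\epsilon$ grows. The recent distribution-free algorithm of Alman, Patel and Servedio (2026) takes time $2^{\tilde O(\sqrt n)}$ for a constant number of halfspaces.

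We allow each input to feed $k$ hidden units with binary weights, and prove the following on the uniform distribution.

- *Anchored unions* are learnable in time $(n/\epsilon)^{O(k)}$ (Theorem 11). A union is anchored if none of its perceptrons can be forced to fire by its mixed inputs alone. The class contains $\mu$-perceptron unions and monotone read-$k$ DNF. It also allows arbitrary signs when each perceptron shares at most half of its inputs and fires with probability at most $1/2$.
- *Read-$k$ DNF formulas* are learnable in time polynomial in $n$ and $1/\epsilon$ for every fixed $k$ (Theorem 15).
- *Two-layer networks* with arbitrary signs and any output perceptron are learnable in time $n^{O(k)}\mathrm{poly}(1/\tau,1/\epsilon)$, provided every hidden unit is $\tau$-exposed (Corollary 8). This means that, with probability at least $\tau$, flipping some fixed input changes the output and changes no other hidden unit.

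The first two results need no assumption on influences or margins. We know of no earlier polynomial algorithm for the first class with $k\ge2$, or for the second with $k\ge3$.

All three follow from one observation. With binary weights, the points at which an input is pivotal lie *exactly* on at most $k$ hyperplanes. A polynomial of degree $k$ therefore vanishes on them, and such polynomials can be found from the labels by linear algebra. They define a set whose membership the learner can decide without the teacher. The algorithm of Goldreich and Levin (1989), which ordinarily needs queries to the target, can then be applied to this set.

Several ingredients are borrowed. Vanishing polynomials were used for unions of subspaces by Vidal, Ma and Sastry (2005), and for structured noise by Arora and Ge (2011). Our set is defined through a regularized inverse Christoffel function, as in Lasserre and Pauwels (2019). Lemma 3 is due to Ding and Mossel (2014). Closure operations like that of Lemma 12 are standard in proof complexity.

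## 2 Definitions

All probabilities refer to the uniform distribution, and $1\le k\le n$ with $n\ge2$. A *binary perceptron* is a function

$$g_a(x)=1\iff \sum_j w_{aj}x_j\ge\theta_a,\qquad w_{aj}\in\{0,\pm1\}.$$

We take all hidden units to be nonconstant, so $\theta_a$ may be taken to be an integer with $|\theta_a|\le n$. Equivalently, $g_a$ is a *$t$-of-$m$* function for some $1\le t\le m$: it fires when at least $t$ of $m$ literals are true.

A *two-layer network* outputs 1 when $\sum_a v_ag_a(x)\ge\theta$, where the $v_a$ and $\theta$ are arbitrary reals. Unions, committee machines and perceptron decision lists are special cases. The network has *overlap $k$* if each input has a nonzero weight in at most $k$ hidden units. A *read-$k$ DNF* is a union of conjunctions with overlap $k$.

An input is *mixed* if it has weight $+1$ in one hidden unit and $-1$ in another. Otherwise it is *pure*. A $t$-of-$m$ unit is *anchored* if fewer than $t$ of its inputs are mixed. A union is anchored if all its units are.

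Fix an input $x_i$ and write $x=(y,x_i)$. Put

$$\Delta_i(y)=f(y,1)-f(y,0).$$

Unit $a$ *switches* at $y$ if $g_a(y,0)\ne g_a(y,1)$. Let $J_i(y)$ be the set of units that switch at $y$. Unit $a$ is *$\tau$-exposed* if $P(\Delta_i\ne0,\ J_i=\{a\})\ge\tau$ for some $i$.

We write $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$ and $\hat\phi(S)=E[\phi\chi_S]$. We also write $\|\phi\|^2=E|\phi|^2$ and $\|\phi\|_A=\sum_S|\hat\phi(S)|$. The norm $\|\cdot\|_A$ is submultiplicative and bounds $\max|\phi|$.

## 3 The PAC Learning Criteria

We use Valiant's (1984) model on the uniform distribution. The learner receives $k,\epsilon,\delta$ and independent examples $(x,f(x))$. With probability at least $1-\delta$, it must output a hypothesis $h$ with $P(h\ne f)\le\epsilon$. The hypothesis need not have overlap $k$.

For any efficiently computable $\phi$ with $|\phi|\le1$, Hoeffding's inequality lets us estimate $E[f\phi]$ to within $\alpha$ from $O(\alpha^{-2}\log(1/\delta'))$ fresh examples, with failure probability $\delta'$. We divide $\delta$ among all estimates and randomized subroutines, and argue on the event that they all succeed. Running times omit a factor polynomial in $\log(1/\delta)$.

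## 4 The Learning Algorithms

### 4.1 Preliminary Lemmas

**Lemma 1** (Finner, 1992). *Let $\phi_a\ge0$ be functions of independent variables, each variable being used by at most $k$ of them. Then $E\prod_a\phi_a\le\prod_a(E\phi_a^k)^{1/k}$.*

In particular, a union with overlap $k$ satisfies

$$P(f=0)\le\prod_aP(g_a=0)^{1/k}.\tag{1}$$

**Lemma 2** (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). *Given query access to $\phi:\{0,1\}^n\to[-1,1]$, a randomized algorithm running in time $\mathrm{poly}(n,1/\kappa)$ outputs a list containing every $S$ with $|\hat\phi(S)|\ge\kappa$.*

A *down-set* is a subset of the cube that is closed under changing ones to zeros. By Harris's (1960) inequality, down-sets are positively correlated.

**Lemma 3** (Ding & Mossel, 2014). *Let $F\subseteq U$ be down-sets, and let $e_i=P\big((y,0)\in F,\ (y,1)\in U\setminus F\big)$. Then*

$$P(F)\,P(U\setminus F)\le2\sum_ie_i.$$

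**Proof:** Let $\phi$ be 0 on $U\setminus F$ and 1 elsewhere. The edges along which $\phi$ decreases are exactly those counted by the $e_i$. By the edge-test theorem of Goldreich et al. (2000), some increasing Boolean function $\psi$ has $d:=P(\phi\ne\psi)\le\sum_ie_i$. The set $\{\psi=0\}$ is a down-set, so

$$d\ge P(F\cap\{\psi=0\})\ge P(F)\,\big(P(U\setminus F)-d\big).$$

The claim follows. □

### 4.2 Finding Hidden Units

In this subsection $f$ is any two-layer network with binary hidden weights and overlap $k$. No condition is placed on the signs. For each input $x_i$, the algorithm takes three steps.

1. It estimates $E[\Delta_i\chi_S]$ for $|S|\le4k$.
2. From these numbers it defines a set $V$. Some unit switches at every point of $V$, and $V$ contains almost all points where $\Delta_i\ne0$.
3. It applies Lemma 2 once to find the supports of weight vectors, and again to find their signs.

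Fix $i$ and drop it from the notation. Let $H$ be the set of units fed by $x_i$, so $|H|\le k$. A unit $a\in H$ switches at $y$ exactly when the integer

$$\lambda_a(y)=\sum_{j\ne i}w_{aj}y_j-\theta_a+\frac{1+w_{ai}}2$$

is zero. Note that $\|\lambda_a\|_A\le2n$. For $J\subseteq H$, define

$$q_J=\prod_{b\in H\setminus J}2k\lambda_b^2,\qquad N=(16kn^2)^k.$$

Each $q_J$ has degree at most $2k$, and $\sum_J\|q_J\|_A\le N$. A nonzero $\lambda_b$ has modulus at least 1. Hence, at a point with $J(y)=J$,

$$q_J\ge1,\qquad q_{J'}\le(2k)^{-|J'\setminus J|}q_J\ \text{ if }J'\supseteq J,\qquad q_{J'}=0\ \text{ if }J'\not\supseteq J.\tag{2}$$

We shall also use

$$\left(1+\frac1{2k}\right)^k-1<\frac23.\tag{3}$$

The first lemma controls cancellation between units of opposite signs.

**Lemma 4** *There is a polynomial $r$ of degree at most $2k$ with $\max|r|\le N$ and $r\Delta\ge|\Delta|/3$ everywhere.*

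**Proof:** If $J(y)=J$, raising $x_i$ changes the input of the output unit by $\sum_{a\in J}v_aw_{ai}$. Let $s_J=\pm1$ be the sign of this number, chosen arbitrarily if it is zero. Then $s_J\Delta(y)=|\Delta(y)|$.

Put $r=\sum_Js_Jq_J$. At a point with $J(y)=J$, (2) and (3) show that the other terms have total modulus at most $\frac23q_J$. Thus $s_Jr(y)\ge q_J(y)/3\ge1/3$. □

**Lemma 5** *Given $0<\tau<1$, in time $n^{O(k)}\tau^{-O(1)}$ one can construct a membership test for a set $V\subseteq\{0,1\}^{n-1}$ such that:*

*(a) $J(y)\ne\emptyset$ for every $y\in V$;*

*(b) $P(\Delta\ne0,\ y\notin V)\le\tau/2$.*

*The test runs within the same time bound and uses no examples.*

**Proof:** Identify polynomials with their vectors of Fourier coefficients. Let $M$ map a polynomial $p$ of degree at most $k$ to the part of $\Delta p$ of degree at most $3k$. The entries of $M$ are

$$E[\Delta\chi_S\chi_{S'}]=2E\big[f(x)(2x_i-1)\chi_S(y)\chi_{S'}(y)\big].$$

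Put $\eta=\tau/(24N^3)$. Estimating each entry to within $\eta/n^{2k}$ gives a matrix $\hat M$ within $\eta$ of $M$ in operator norm. Define a Euclidean norm on polynomials of degree at most $k$ by

$$\|p\|_*^2=\|p\|^2+\eta^{-2}\|\hat Mp\|^2.$$

Let $p_1,\dots,p_d$ be an orthonormal basis for this norm, where $d\le n^k\le N$. With $u(y)=(\chi_S(y))_{|S|\le k}$, set

$$\Phi(y)=\sum_lp_l(y)^2=\max_{\|p\|_*\le1}p(y)^2=u(y)^T\big(I+\eta^{-2}\hat M^T\hat M\big)^{-1}u(y).$$

The last expression is computable in rational arithmetic. Let $V=\{y:\Phi(y)<1/(2N)\}$.

(a) Consider $p^*=\prod_{a\in H}\lambda_a$. If $\Delta(y)\ne0$, then some unit switches, so $p^*(y)=0$. Hence $Mp^*=0$, and $\|p^*\|_*^2\le2\|p^*\|^2\le2N$. If $J(y)=\emptyset$, then $|p^*(y)|\ge1$, and therefore $\Phi(y)\ge1/(2N)$.

(b) Each $p_l$ has $\|p_l\|\le1$ and $\|\hat Mp_l\|\le\eta$, so $\|Mp_l\|\le2\eta$. The polynomial $p_lr$ has degree at most $3k$. By Lemma 4,

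$$E\big[|\Delta|p_l^2\big]\le3E[\Delta p_l\cdot p_lr]=3\langle Mp_l,\,p_lr\rangle\le6\eta N.$$

Thus $E[|\Delta|\Phi]\le6\eta N^2$. Markov's inequality gives $P(\Delta\ne0,\ y\notin V)\le12\eta N^3=\tau/2$. □

The set $V$ may occupy an irregular part of each hyperplane. The next lemma shows that its spectrum still reveals the weights.

**Lemma 6** *Let $A\subseteq H$ satisfy $P(y\in V,\ J(y)\subseteq A)\ge\tau/2$, and put $\kappa=\tau/(6\cdot2^kN)$. Then some $a\in A$ has the following property. For every complex $\omega$ with $|\omega|=1$, the function $1_V\,\omega^{\lambda_a}$ has a Fourier coefficient of modulus at least $\kappa$ on a set of at most $2k$ variables.*

**Proof:** For $J\subseteq A$, let $\mu_J=E[1_V\,1_{\{J(y)=J\}}\,q_J]$. Choose $J$ to maximize $\mu_J$. By (2), $\mu_J\ge\tau/2^{k+1}$. By Lemma 5(a), $J$ is nonempty. Take any $a\in J$, and consider $E[1_Vq_J\omega^{\lambda_a}]$.

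Only points with $J(y)\subseteq J$ contribute. Those with $J(y)=J$ contribute exactly $\mu_J$, since $\lambda_a=0$ there. By (2), those with $J(y)=J'\subsetneq J$ contribute at most $(2k)^{-|J\setminus J'|}\mu_{J'}$ in modulus, and $\mu_{J'}\le\mu_J$. So (3) gives

$$\big|E[1_Vq_J\omega^{\lambda_a}]\big|\ge\mu_J/3\ge\kappa N.$$

Now expand $q_J$ in characters, using $\deg q_J\le2k$ and $\|q_J\|_A\le N$. □

**Theorem 7** *Let $f$ be a two-layer network with binary hidden weights and overlap $k$. From uniform examples, in time $n^{O(k)}\tau^{-O(1)}$, one can produce a list $\mathcal L$ of binary perceptrons such that, for every $i$,*

$$P\big(\Delta_i(y)\ne0\text{ and no unit of }J_i(y)\text{ belongs to }\mathcal L\big)\le\tau.$$

**Proof:** For each $i$, construct $V$ and do the following. Write $\iota=\sqrt{-1}$, and measure the distance between sets by the size of their symmetric difference.

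1. Apply Lemma 2 to $1_V$ with threshold $\kappa$. List every set $S$ within distance $2k$ of a returned set.
2. For each such $S$, apply Lemma 2 with threshold $\kappa/2$ to the real and imaginary parts of $1_V(y)\,\iota^{\sum_{j\in S}y_j}$. List every $S^-\subseteq S$ within distance $2k$ of a returned set.
3. For each pair $(S,S^-)$, add to $\mathcal L$ every perceptron with weight $+1$ on $S\setminus S^-$, weight $-1$ on $S^-$, weight $\pm1$ on $x_i$, zero weights elsewhere, and an integer threshold in $[-n,n]$.

All queries are answered by the membership test of Lemma 5. The running time is as stated.

Suppose unit $a$ has the property in Lemma 6. Let $S$ be its support without $i$, and let $S^-\subseteq S$ carry its negative weights. Up to constant factors of modulus one,

$$(-1)^{\lambda_a}=\chi_S,\qquad \iota^{\lambda_a}=\iota^{\sum_{j\in S}y_j}\,\chi_{S^-}.$$

Taking $\omega=-1$ shows that step 1 lists $S$. Taking $\omega=\iota$ shows that step 2 lists $S^-$. Hence $g_a\in\mathcal L$.

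Let $A$ be the set of units of $H$ that are not in $\mathcal L$. By Lemma 6 and the preceding paragraph, $P(y\in V,\ J(y)\subseteq A)<\tau/2$. Adding the bound of Lemma 5(b) proves the theorem. □

**Corollary 8** *Given $\tau$, two-layer networks with binary hidden weights, overlap $k$ and all hidden units $\tau$-exposed are PAC learnable on the uniform distribution in time $n^{O(k)}\mathrm{poly}(1/\tau,1/\epsilon)$.*

**Proof:** Run Theorem 7 with $\tau/2$. The list contains every hidden unit, so $f$ is a threshold function of the listed perceptrons. Such a function is learned by linear programming from $\mathrm{poly}(|\mathcal L|,1/\epsilon)$ examples (Blumer et al., 1989). □

In general some units are not exposed. The next two subsections deal with them.

### 4.3 Learning Anchored Unions

The algorithm has three steps.

1. It checks whether $f$ is close to the constant 1.
2. It computes the list of Theorem 7.
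3. It returns the union of the listed perceptrons that almost never fire on negative examples.

We must show that the units missing from the list contribute little. Let $z$ denote an assignment to the mixed inputs. Complement pure inputs so that all their weights are nonnegative; this is done only in the analysis. For fixed $z$, each set $\{g_a=0\}$ is then a down-set, and Lemma 3 applies. That lemma is useful only if $P(f=0\mid z)$ is not too small, so we first bound this probability from below.

**Lemma 9** *There are absolute constants $c,C>0$ such that every anchored perceptron $g$ satisfies*

$$E_z\big[P(g=0\mid z)^{-c}\big]\le P(g=0)^{-C}.$$

**Proof:** Let $g$ be $t$-of-$m$, with $m_1<t$ mixed inputs and $m_2=m-m_1$ pure inputs. Let $X$ and $Y$ count the false literals among the mixed and the pure inputs respectively. Then $g=0$ exactly when $X+Y\ge\nu$, where $\nu=m-t+1\le m_2$. Put $\pi=P(Y\ge\nu-X\mid X)$ and $p=P(g=1)=E[1-\pi]$.

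We use the standard lower bound on binomial tails. There are absolute constants $0<c_0\le1\le C_0$ such that, for every integer $j\le m_2$,

$$P(Y\ge j)\ge c_0\exp\big(-C_0(j-m_2/2)_+^2/m_2\big).$$

Taking $c=1/(4C_0)$ gives

$$\pi^{-c}\le c_0^{-1}\exp\left(\frac{(\nu-X-m_2/2)_+^2}{4m_2}\right).\tag{4}$$

**Case 1:** $\nu>m/2$. Put $d=\nu-m/2$. Then $m_2>m/2$ and $\nu-X-m_2/2=d+(m_1/2-X)$. So the exponent in (4) is at most $\big(d^2+(X-m_1/2)^2\big)/m$.

The variable $X-m_1/2$ is subgaussian with variance proxy $m_1/4$, so $E\exp\big((X-m_1/2)^2/m\big)\le2$. Hence $E\pi^{-c}\le(2/c_0)e^{d^2/m}$. On the other hand, symmetry and Hoeffding's inequality give $1-p\le\min(1/2,\ e^{-2d^2/m})$. The claim follows for a large enough $C$.

**Case 2:** $\nu\le m/2$. Put $b=\nu-m_2/2$, so that $b\le\min(m_1,m_2)/2$. If $X\ge b$, then $\pi\ge1/2$, and so $\pi^{-c}\le1+2(1-\pi)$. If $X<b$, then $\pi\le1/2$. In particular $P(X<b)\le2p$.

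Suppose the event $X<b$ is possible, and condition on it. Write $X=j_0-l$, where $j_0$ is the largest integer below $b$. For $1\le j\le j_0$,

$$\frac{P(X=j-1)}{P(X=j)}=\frac j{m_1-j+1}\le\frac jb.$$

Multiplying $s$ consecutive ratios and summing over $j$ gives

$$P(l\ge s\mid X<b)\le e^{-s(s-1)/(2b)}\le e^{-s(s-1)/m_2}.$$

Thus $Z=l(l-1)/m_2$ is stochastically dominated by a standard exponential variable, and $E[e^{Z/2}\mid X<b]\le2$.

We have $b-X\le l+1$ and $(l+1)^2\le2l(l-1)+6$. So the exponent in (4) is at most $Z/2+3/2$, and $E[\pi^{-c}\mid X<b]\le9/c_0$. Altogether,

$$E\pi^{-c}\le1+(2+18/c_0)\,p\le(1-p)^{-C}$$

for any $C\ge2+18/c_0$. □

**Lemma 10** *Let $f$ be an anchored union with overlap $k$ and $P(f=0)\ge\gamma$. Then, for every $\beta>0$,*

$$P_z\big(P(f=0\mid z)<\beta\big)\le\beta^{c/k}\gamma^{-C}.$$

**Proof:** Harris's inequality gives $P(f=0\mid z)\ge\prod_aP(g_a=0\mid z)$. By Lemma 1, Lemma 9 and (1), in that order,

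$$E_z\big[P(f=0\mid z)^{-c/k}\big]\le\prod_a\Big(E_z\,P(g_a=0\mid z)^{-c}\Big)^{1/k}\le\prod_aP(g_a=0)^{-C/k}\le\gamma^{-C}.$$

Now apply Markov's inequality. □

**Theorem 11** *Anchored unions of binary perceptrons with overlap $k$ are PAC learnable on the uniform distribution in time $(n/\epsilon)^{O(k)}$. The hypothesis is a union of binary perceptrons.*

**Proof:** Estimate $P(f=0)$ to within $\epsilon/4$. If the estimate is at most $\epsilon/2$, output the constant 1. Otherwise $P(f=0)\ge\gamma:=\epsilon/4$. Put

$$\beta=(\epsilon/4)^{(C+1)k/c},\qquad\tau=\frac{\epsilon\beta}{8n},$$

and compute the list $\mathcal L$ of Theorem 7.

For each $g\in\mathcal L$, estimate $P(g=1,\ f=0)$ to within $\alpha=\epsilon/(8|\mathcal L|)$. Keep $g$ if the estimate is at most $\alpha$, and let $h$ be the union of the perceptrons kept. Then $P(h=1,\ f=0)\le\epsilon/4$, and every listed unit of $f$ is kept.

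Let $F=\{f=0\}$, and let $U\supseteq F$ be the set where all listed units of $f$ are off. Every false negative of $h$ lies in $U\setminus F$. For each $z$, the sections $F_z\subseteq U_z$ are down-sets.

Consider an edge from $F_z$ up to $U_z\setminus F_z$. The target changes along it. No listed unit of $f$ switches, since these units are off at both ends. Applying Lemma 3 to each section and then Theorem 7, we obtain

$$E_z\big[P(F_z)\,P(U_z\setminus F_z)\big]\le2n\tau.$$

Together with Lemma 10, this gives

$$P(U\setminus F)\le\beta^{c/k}\gamma^{-C}+\frac{2n\tau}\beta=\frac\epsilon2.$$

The total error is less than $\epsilon$. Since $1/\tau=(n/\epsilon)^{O(k)}$, the time bound follows. □

### 4.4 Learning Read-k DNF

We now drop the condition on signs when the units are conjunctions. A term may then be invisible to Theorem 7, because flipping any one of its variables may switch on another term. We show that, after a preliminary reduction, its variables are covered by listed terms of small total length. We also show that there are few enough such covers to try them all.

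The algorithm has three steps.

1. It branches on short implicants until none is left.
2. At each remaining leaf, it computes the list of Theorem 7 and keeps the prime implicants.
3. It tests all conjunctions supported on short unions of these implicants.

An *implicant* of $f$ is a conjunction $Q$ with $Q\le f$. It is *prime* if no literal can be deleted from it. We write $|Q|$ for the number of literals. Put

$$\ell_0=2\lceil\log_2(4k)\rceil,\qquad \ell_1=2k\ell_0.$$

Call $f$ *wide* if it has no implicant with fewer than $\ell_1$ literals.

In Lemmas 12–14, $f$ is a wide read-$k$ DNF with $P(f=0)\ge\gamma$. We replace each term by a prime implicant formed from some of its literals. This preserves both the function and the read-$k$ property. For a set $W$ of variables, $f_W$ denotes the OR of the terms that lie inside $W$. These terms have total length at most $k|W|$.

**Lemma 12** *Every set $W_0$ of variables is contained in a set $W$, called its closure, with $|W|\le2|W_0|$ and the following property. With probability at least $\gamma2^{-k|W|}$, an assignment to the variables outside $W$ falsifies every term that does not lie inside $W$.*

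**Proof:** Start with $W=W_0$. While some term has between 1 and $\ell_0-1$ variables outside $W$, add them to $W$. Absorbing a term $T$ adds at most $|T|/(2k)$ variables, because $|T|\ge\ell_1$. The absorbed terms lie inside the final $W$, so they have total length at most $k|W|$. Hence $|W|\le|W_0|+|W|/2$.

Every term $T$ not inside $W$ now has $\ell_T\ge\ell_0$ literals outside $W$. Let $B_T$ be the event that these literals are all true, and put $\xi_T=2^{-\ell_T/2}\le1/(4k)$. The event $B_T$ shares variables with at most $k\ell_T$ of the others, and

$$P(B_T)=2^{-\ell_T}\le\xi_T(3/4)^{\ell_T}\le\xi_T\left(1-\frac1{4k}\right)^{k\ell_T}.$$

So the hypothesis of the Lovász local lemma holds with the numbers $\xi_T$. In its conditional form (Alon & Spencer, 2016, proof of Lemma 5.1.1), that lemma says that $B_T$ has probability at most $\xi_T$, given that any specified family of the other events does not occur.

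The terms disjoint from $W$ are all false with probability at least $\gamma$. At most $k|W|$ other events remain. Excluding them one at a time costs at most a factor of 2 each. □

**Lemma 13**

*(a) Let $Q$ be a conjunction, and let $W$ be the closure of its variables. Either $Q$ is an implicant of $f_W$, or*

$$P(Q=1,\ f=0)\ge\gamma2^{-2(k+1)|Q|}.$$

*(b) Put $K=2k(k+4)$. At most $2^{K\ell}\gamma^{-k}$ sets of prime implicants of $f$ have total length at most $\ell$.*

**Proof:** (a) If $Q$ is not an implicant of $f_W$, some assignment to $W$ satisfies $Q$ and falsifies $f_W$. It has probability $2^{-|W|}$. Combine it with Lemma 12.

(b) Let $Q$ be a prime implicant of $f$. By (a), it is an implicant of $f_W$. Divide the terms of $f_W$ into connected components, two terms being adjacent if they share a variable.

Then $Q$ implies the OR of a single component. Otherwise we could falsify each component consistently with $Q$, and combine these assignments to falsify $f_W$. Since $Q$ is prime, all its variables occur in that component. So $Q$ is supported on a connected family of terms of total length $s\le2k|Q|$.

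At most $2^{ks}$ connected families of total length $s$ contain a given term $T$. Indeed, such a family can be explored from $T$ by recording, for each of the at most $s$ variables met, which of its terms belong to the family. Each family supports at most $3^s$ conjunctions. Also $2^{-K|Q|}\le2^{-(k+4)s}$. Therefore

$$\sum_{Q\text{ prime}}2^{-K|Q|}\le\sum_T\sum_{s\ge|T|}\left(\frac3{16}\right)^s\le\sum_T2^{-|T|}\le k\ln\frac1\gamma,$$

where the last step is (1). The number of sets of total length at most $\ell$ is at most

$$2^{K\ell}\prod_{Q\text{ prime}}\big(1+2^{-K|Q|}\big)\le2^{K\ell}\gamma^{-k}.\qquad\square$$

By part (a), one estimate decides *exactly* whether a conjunction of logarithmic length is an implicant. Primality is decided by also testing each deletion of one literal.

**Lemma 14** *Given $\gamma$, a wide read-$k$ DNF with $P(f=0)\ge\gamma$ can be learned to error $\epsilon$ in time $(n/\epsilon)^{O(k^3)}\gamma^{-O(k)}$.*

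**Proof:** Put $L=\lceil\log_2(kn/\epsilon)\rceil$ and $\tau=\frac12\gamma2^{-2(k+1)L}$. Compute the list of Theorem 7. Let $\mathcal P$ consist of its members that are prime implicants of length at most $2L$.

Enumerate the subsets of $\mathcal P$ of total length at most $2kL$. For each subset, test all conjunctions of length at most $L$ on its variables. Output the OR, $h$, of the implicants found. There are at most $2^{2kLK}\gamma^{-k}$ subsets by Lemma 13(b), and at most $3^{2kL}$ conjunctions for each. This gives the time bound. Clearly $h\le f$.

We claim that every term $T$ with $|T|\le L$ is found. Let $W$ be the closure of its variables, so $|W|\le2L$. Let $x_i$ be any variable of $T$.

Since $T$ is prime, some assignment to $W$ satisfies all its other literals and falsifies $f_W$. Flipping $x_i$ in this assignment makes $T$ true. Extend the assignment by Lemma 12. We obtain a set of points $y$, of probability at least $\gamma2^{-(k+1)|W|}>\tau$, at which $\Delta_i(y)\ne0$ and every switching term lies inside $W$.

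By Theorem 7, the list contains a term that lies inside $W$ and involves $x_i$. This term is prime and has length at most $2L$, so it belongs to $\mathcal P$.

Thus the members of $\mathcal P$ that are terms of $f_W$ cover all the variables of $T$. Their total length is at most $k|W|\le2kL$. The enumeration reaches this subset and finds $T$, which proves the claim.

There are at most $kn$ terms, so $P(h\ne f)\le kn2^{-L}\le\epsilon$. □

**Theorem 15** *Read-$k$ DNF formulas are PAC learnable on the uniform distribution in time $n^{O(k^3)}(2/\epsilon)^{c_k}$, where $c_k=2^{O(k\log(2k))}$. The hypothesis is a DNF formula.*

**Proof:** We grow a decision tree for $R=\lceil2^{\ell_1}\ln(4/\epsilon)\rceil$ rounds. Each node is a subcube $\rho$, on which $f$ restricts to a read-$k$ DNF.

At a node $\rho$, consider every conjunction $Q$ of fewer than $\ell_1$ literals on the free variables, including the empty one. Estimate $P(f=0\mid\rho,\ Q=1)$ to within $\epsilon/8$.

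- **Some estimate is at most $\epsilon/4$.** Branch on the variables of one such $Q$. The child that satisfies $Q$ becomes a leaf labeled 1, with conditional error at most $3\epsilon/8$. The other children go on to the next round.
- **Every estimate exceeds $\epsilon/4$.** Then the restriction is wide, and $P(f=0\mid\rho)\ge\epsilon/8$. Make $\rho$ a leaf, and learn the restriction to error $\epsilon/4$ by Lemma 14.

Nodes still active after $R$ rounds are labeled 0. In each round, a random point at an active node reaches a leaf with probability at least $2^{-\ell_1}$. So the nodes still active at the end have total probability at most $(1-2^{-\ell_1})^R\le\epsilon/4$. The error of the whole hypothesis is therefore at most $3\epsilon/8+\epsilon/4<\epsilon$.

The tree has at most $(R+1)2^{\ell_1R}$ nodes. Each has probability at least $2^{-\ell_1R}$, so examples for it can be obtained by rejection. The search at each node covers at most $(2n+1)^{\ell_1}$ conjunctions. Since $\ell_1=O(k\log(2k))$, the time bound follows from Lemma 14. □

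## 5 Conclusion and Open Problems

Disjoint receptive fields are not necessary for learning unions of binary perceptrons on the uniform distribution. Any fixed overlap can be handled in polynomial time if the union is anchored, or if all its units are conjunctions.

The algorithms of Theorems 11 and 15 use the labels only through averages $E[f\phi]$. They are therefore statistical query algorithms, and they tolerate random classification noise at any known rate bounded away from $1/2$ (Kearns, 1993).

For statistical query algorithms, the exponent in Theorem 15 must grow with $k$. A parity of $\lfloor\log_2k\rfloor+1$ variables is a read-$k$ DNF, which gives a lower bound of $n^{\Omega(\log k)}$ for fixed $k$ (Blum et al., 1994). We do not know whether that exponent can be attained.

We have not settled the case of general binary perceptrons with unrestricted sign conflicts. The difficulty already appears at overlap three. Let $s=x_1+\dots+x_{2m}$, and let

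$$f=[s>m]\vee[s<m]\vee g,$$

where $g$ is a binary perceptron on the same variables. Whenever a single flip changes $f$, one of the first two units switches, so Theorem 7 promises nothing about $g$. Flipping several variables at once may overcome this.

Real hidden weights and biased product distributions are also not covered. With real weights the pivotal points need not lie on few hyperplanes, and under biased distributions the characters used in Lemma 2 are no longer orthogonal.
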